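# On Minimax Regret with Polylogarithmic Memory in Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that attains the minimax regret of episodic linear Markov decision processes, up to logarithmic factors, while discarding almost all of its data. With $d$ features, horizon $H$ and $K$ episodes, its regret is $\tilde O(d\sqrt{H^3K}+d^4H^4)$ and it stores $\tilde O(d^4H^4)$ transitions, even when an adversary chooses the initial states. A Nyström approximation extends both bounds to kernel models, with the information gain in the role of $d$.

## I. INTRODUCTION

An online reinforcement learning (RL) agent collects reward in an unknown Markov decision process (MDP) while learning it, and is judged by its regret against an optimal policy. An agent that runs for a long time must also limit what it remembers. In tabular MDPs the two requirements are compatible: variants of Q-learning attain the optimal regret with a few numbers per state, action and period [7]–[9].

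For large state spaces, the basic model is the linear MDP [2], in which rewards and transition probabilities are linear in $d$ known features. Its minimax regret over $K$ episodes of length $H$ is $\tilde\Theta(d\sqrt{H^3K})$ for large $K$ [3]–[5]. The algorithms that attain this rate store all $KH$ transitions. Whether the rate is attainable with memory that does not grow polynomially in $K$ has, as far as we know, remained open.

The difficulty is that the regression labels change. Least-squares value iteration (LSVI) regresses the value $V(s')$ of the next state on the features, so every new estimate of $V$ relabels the whole history. A summary that serves all value functions is too expensive. For example, if each next state has two actions with features $\pm x(s')$, a backup involves sums $\sum_j|\theta^Tx(s'_j)|$. Approximating these for all $\theta$ to relative error $\epsilon$ takes $\tilde\Omega(\epsilon^{-2})$ bits once $d=\Omega(\log(1/\epsilon))$ [10], and the relevant accuracy is $\epsilon\approx K^{-1/2}$.

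This paper answers the question positively. We start from the idea behind the Kernel-UCRL algorithm of Chowdhury and Gopalan [1], which builds on [11]. Past observations enter a small dictionary with probabilities set by their uncertainty, and the confidence sets survive the approximation. In [1] the dictionary compresses the features, while the regression still uses the full history. We use it to compress the history.

Every transition enters an exact running sum, labelled by the value estimate available when it was observed. The dictionary estimates only the later change in these labels. A transition is kept with probability proportional to the product of two uncertainties, one at its state-action pair and one in the value of its next state. Each is roughly $l^{-1/2}$ in episode $l$, so the probabilities have a polylogarithmic sum.

The resulting algorithm has regret $\tilde O(d\sqrt{H^3K}+d^4H^4)$ and stores $\tilde O(d^4H^4)$ transitions (Theorem 1). We know of no earlier algorithm with polylogarithmic memory that attains the minimax rate, even for a fixed initial state. For adversarial initial states, we know of none with regret $\mathrm{poly}(d,H)\sqrt K$. Theorem 2 extends the result to every bounded kernel.

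## II. RELATED WORK

LSVI-UCB [2] has regret $\tilde O(\sqrt{d^3H^4K})$. The optimal rate is attained by LSVI-UCB++ [4], with lower-order term $\tilde O(d^7H^8)$, and by VOQL [5]. All three keep the full history. The closest result is that of Zanette and Wainwright [6], who obtain regret proportional to $d^{3/2}\sqrt K$ with polylogarithmic memory. They regenerate data by replaying old policies, which requires a fixed distribution of initial states. John et al. [12] reduce the space of LSVI-UCB at the cost of larger regret.

Subsampling is used in [13], [14] to control the bonus and the number of policy switches, but the regression there uses all the data. Dictionary methods for online kernel regression [15], [16] deal with labels that never change. Kernel MDPs are studied without memory constraints in [17], [18].

Several of our tools are borrowed. Monotone upper and lower value estimates, variance weights with an uncertainty term, and the splitting of the noise around the optimal value function come from [4], [19], [20]. Rare updates come from [23]. Stale labels act as control variates, as in SAGA [21] and the reference-advantage decomposition [8]. Nonuniform replay with importance weights is used in practice [22]. Our contribution is the thinned regression, its retention rule, and the proof that they preserve the optimal confidence width.

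## III. PROBLEM STATEMENT

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and horizon $H$. We write $z=(s,a)$ and $\mathcal Z=\mathcal S\times\mathcal A$. In period $h$ of episode $l\le K$, the agent sees $s_{l,h}$ and plays $a_{l,h}$. It receives a reward $R_{l,h}\in[0,1]$ with conditional mean $r_h(z_{l,h})$ and moves to $s_{l,h+1}\sim P_h(\cdot\mid z_{l,h})$. Both $r_h$ and $P_h$ are unknown. Each initial state $s_{l,1}$ is chosen by an adversary who sees the entire past, including the agent's memory.

For $f:\mathcal S\to\mathbb R$, let $P_hf(z)=\int f\,dP_h(\cdot\mid z)$ and $\mathbb V_hf=P_h(f^2)-(P_hf)^2$. The optimal values are
$$Q^\star_h=r_h+P_hV^\star_{h+1},\qquad V^\star_h(s)=\max_aQ^\star_h(s,a),$$
and $V_h^\pi$ denotes the value of a policy $\pi$. All value functions, true or estimated, vanish at period $H+1$. If $\pi_l$ is the policy of episode $l$, the regret is
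$$\mathcal R(K)=\sum_{l=1}^K\big[V_1^\star(s_{l,1})-V_1^{\pi_l}(s_{l,1})\big].$$

We measure memory by the number of stored states and real numbers. A stored state is accessed only through its $|\mathcal A|$ feature vectors. We write $\|x\|_A=(x^TAx)^{1/2}$, $x_+=\max\{x,0\}$, and $[x]_a^b$ for $x$ clipped to $[a,b]$.

## IV. ASSUMPTIONS

### A. Linear MDPs

The agent knows a feature map $\phi:\mathcal Z\to\mathbb R^d$ with $\|\phi(z)\|\le1$. Call $F:\mathcal Z\to\mathbb R$ *nearly linear* if some $\theta$ with $\|\theta\|\le H\sqrt d$ satisfies
$$|F(z)-\phi(z)^T\theta|\le\|\phi(z)\|\sqrt{d/K}\qquad\text{for all }z.\tag{1}$$
We assume that $r_h$ and $P_hf$ are nearly linear for every $h$ and every measurable $f:\mathcal S\to[0,H]$. The linear MDPs of [2] satisfy this with zero error. The slack in (1) is used for kernels.

### B. Kernel MDPs

In Section VII the agent instead knows a positive semidefinite kernel $k$ on $\mathcal Z$ with $k(z,z)\le1$, and a number $B\ge1$. Similarly to [17], we assume that $r_h$ and all the functions $P_hf$ above have norm at most $BH$ in the reproducing kernel Hilbert space (RKHS) of $k$. The information gain is $\gamma_n=\sup\frac12\ln\det(I+G)$, where $G$ ranges over kernel matrices of $n$ points, with repetitions allowed.

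## V. ALGORITHM

Fix $\delta\in(0,1)$ and set
$$\iota=\lceil50\ln(2dHK/\delta)\rceil,\qquad J=dH\iota,\qquad\beta=5\sqrt d\,\iota,\qquad L=1200\,\beta dJH^2.$$

### A. Approximating the History

*1) Thinned regression.* Fix a period $h$. The transition from episode $j$ has feature $\phi_j=\phi(z_{j,h})$ and next state $s'_j=s_{j,h+1}$. On arrival it is assigned a variance parameter $\sigma_j^2\ge H$, a label $y_j\in[0,H]$ and a probability $p_j\ge1/K$, all specified below. A fresh coin $\xi_j\sim\mathrm{Bernoulli}(p_j)$ decides whether it is kept.

We need first and second moments, so let $g_1(y)=y$ and $g_2(y)=y^2/(2H)$. Both are 1-Lipschitz maps of $[0,H]$ into itself. For $V:\mathcal S\to[0,H]$ and $i\in\{1,2\}$, define the surrogate label
$$\tilde y^i_j(V)=g_i(y_j)+\frac{\xi_j}{p_j}\Big(g_i(V(s'_j))-g_i(y_j)\Big).$$
With sums over the completed episodes, let $\Lambda_h=H^{-2}I+\sum_j\sigma_j^{-2}\phi_j\phi_j^T$ and
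$$\hat P^i_hV(z)=\phi(z)^T\Lambda_h^{-1}\sum_j\sigma_j^{-2}\phi_j\,\tilde y_j^i(V),\qquad
\hat r_h(z)=\phi(z)^T\Lambda_h^{-1}\sum_j\sigma_j^{-2}\phi_jR_{j,h}.\tag{2}$$
To evaluate (2) it suffices to store:

- the matrix $\Lambda_h$;
- the running sums of $\sigma_j^{-2}\phi_jR_{j,h}$, $\sigma_j^{-2}\phi_jg_1(y_j)$ and $\sigma_j^{-2}\phi_jg_2(y_j)$;
- the dictionary $\mathcal D_h=\{(s'_j,\,y_j,\,\phi_j/(p_j\sigma_j^2)):\xi_j=1\}$.

*2) Lazy covariance.* Confidence widths use a matrix $A_h$, initially $H^{-2}I$. After each update of $\Lambda_h$, compute the largest generalized eigenvalue $\rho$ and its eigenvector $x$, so that $\Lambda_hx=\rho A_hx$ and $x^TA_hx=1$. If $\rho>2$, set
$$A_h\leftarrow A_h+(\rho-1)A_hxx^TA_h.\tag{3}$$
Because these updates have rank one, the value estimates have short descriptions.

### B. The Thin-LSVI Algorithm

The algorithm maintains functions $\overline Q_h$ and $\underline Q_h$, initially equal to $H$ and $0$. Let $\overline V_h=\max_a\overline Q_h$, $\underline V_h=\max_a\underline Q_h$ and $\Delta_h=\overline V_h-\underline V_h$. A *plan* makes the following assignments for $h=H,\dots,1$:
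$$\begin{aligned}
w_h(z)&\leftarrow\|\phi(z)\|_{A_h^{-1}},\\
\overline Q_h&\leftarrow\min\Big\{\overline Q_h,\ \big[\hat r_h+\hat P_h^1\overline V_{h+1}+2\beta w_h\big]_0^H\Big\},\\
\underline Q_h&\leftarrow\max\Big\{\underline Q_h,\ \big[\hat r_h+\hat P_h^1\underline V_{h+1}-2\beta w_h\big]_0^H\Big\},\\
v_h&\leftarrow\Big[2H\big(\hat P_h^2\overline V_{h+1}+\beta w_h\big)-\big(\hat P_h^1\underline V_{h+1}-\beta w_h\big)_+^2\Big]_0^{H^2},\\
\sigma_h^2&\leftarrow H+v_h+Lw_h.
\end{aligned}$$
These functions stay fixed until the next plan. A transition $(z,s')$ in period $h$ receives the variance parameter $\sigma_h^2(z)$, the label $\overline V_{h+1}(s')$, and the retention probability
$$p=\max\{q,1/K\},\qquad q=\frac{Lw_h(z)}{\sigma_h^2(z)}\cdot\frac{\Delta_{h+1}(s')}{H}\le1.\tag{4}$$

**Algorithm 1: Thin-LSVI**

For each episode $l=1,\dots,K$:

1. If $l=1$, or if some $A_h$ changed in episode $l-1$, make a plan.
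2. For each period $h=1,\dots,H$:
   - Play $a_{l,h}\in\arg\max_a\overline Q_h(s_{l,h},a)$, and observe $R_{l,h}$ and $s_{l,h+1}$.
   - Add the transition to $\Lambda_h$ and to the three running sums.
   - Insert it into $\mathcal D_h$ with probability (4).
   - Apply (3) if $\rho>2$.

## VI. ANALYSIS OF THIN-LSVI

### A. Regret and Memory Bounds

A subscript $l$ marks the functions in force during episode $l$, and $\Lambda_{l,h}$ is the matrix after that episode. Without an argument, $w_{l,h}$ and $\sigma_{l,h}$ are evaluated at $z_{l,h}$. Let $\mathcal F_{l,h}$ be the history up to and including $z_{l,h}$, with conditional expectation $\mathbb E_{l,h}$. Define
$$u_{l,h}=\frac{w_{l,h}^2}{\sigma_{l,h}^2},\qquad U_{l,h}=\mathbb E_{l,h}\sum_{m=h}^Hu_{l,m},\qquad W_{l,h}=\mathbb E_{l,h}\sum_{m=h}^Hw_{l,m}.$$

**Lemma 1.** *The following hold on every run.*

*(a) At the start of each episode, $A_h\preceq\Lambda_h\preceq2A_h$. There are at most $J$ plans. Moreover, $u_{l,h}\le1$ and $\sum_lu_{l,h}\le d\iota$.*

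*(b) There is a fixed set $\mathcal N$ of at most $2e^{2Jd\iota}$ functions $\mathcal S\to[0,H]$ that approximates every $\overline V_{l,h}$ and $\underline V_{l,h}$ to within $1/(2K^2)$ in the supremum norm.*

*Proof.* (a) Suppose the matrix inequalities hold before a rank-one update of $\Lambda_h$. By interlacing, at most one eigenvalue of $A_h^{-1/2}\Lambda_hA_h^{-1/2}$ exceeds 2 afterwards. Update (3) resets that eigenvalue to 1, leaves the others unchanged, and multiplies $\det A_h$ by $\rho>2$. So the inequalities persist. Since $\sigma^2_{l,h}\ge H$,
$$\log_2\frac{\det\Lambda_{K,h}}{\det\Lambda_{0,h}}\le d\log_2(1+KH)\le d\iota/30.$$
Hence there are at most $1+Hd\iota/30\le J$ plans.

Next, $w_{l,h}\le H\le L$ gives $u_{l,h}\le1$. The number $x_l=\sigma_{l,h}^{-2}\|\phi(z_{l,h})\|^2_{\Lambda_{l-1,h}^{-1}}$ lies in $[u_{l,h}/2,1]$, so $u_{l,h}\le2\log_2(1+x_l)$. Since $1+x_l=\det\Lambda_{l,h}/\det\Lambda_{l-1,h}$, summing gives the last claim.

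(b) By the Sherman–Morrison formula, (3) subtracts from $A_h^{-1}$ a matrix $cc^T$ with $\|c\|\le H$. This happens at most once between consecutive plans. Thus $\overline Q_{l,h}$ has the form
$$\min_{t\le J}\Big[\phi^T\theta_t+2\beta\Big(H^2\|\phi\|^2-\sum_{m\le t}(c_m^T\phi)^2\Big)_+^{1/2}\Big]_0^H,$$
where unused indices repeat the last $\theta_t$ and have $c_t=0$. The function $\underline Q_{l,h}$ has the same form with a maximum and a negative bonus, and this second family contains the zero function. Since $|\tilde y_j^i|\le H+KH$, we have $\|\theta_t\|\le3H^2K^2$.

Moving each of the $2J$ vectors by at most $\epsilon=(128K^4\beta^2JH)^{-1}$ within its ball changes the function by at most $\epsilon+2\beta\sqrt{2JH\epsilon}\le1/(2K^2)$. Maximizing over actions does not increase this error. Each ball has an $\epsilon$-net of size at most
$$(9H^2K^2/\epsilon)^d=(28800K^6H^4d^2\iota^3)^d\le e^{d\iota}.$$
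Taking products of these nets for the two families gives $\mathcal N$. ∎

Call a plan *accurate at period $h$* if, everywhere on $\mathcal Z$,
$$|\hat r_h-r_h|\le\beta w_h,\qquad|\hat P_h^iV-P_h(g_i\circ V)|\le\beta w_h\tag{5}$$
for $i=1,2$ and for both newly computed functions $V\in\{\overline V_{h+1},\underline V_{h+1}\}$. Let $\mathcal E_l$ be the event that all plans made in episodes $1,\dots,l$ are accurate at all periods. These events decrease in $l$, and $\mathcal E_l\in\mathcal F_{l,1}$.

**Lemma 2.** *(a) If all earlier plans are accurate, and the current plan is accurate at periods $h,\dots,H$, then $\underline V_h\le V_h^\star\le\overline V_h$.*

*(b) On $\mathcal E_l$, for every $h$, we have $\mathbb V_hV^\star_{h+1}\le v_{l,h}$ and*
$$(V^\star_h-V_h^{\pi_l})(s_{l,h})\le4\beta W_{l,h},\qquad P_h\Delta_{l,h+1}(z_{l,h})\le8\beta W_{l,h},\tag{6}$$
$$W_{l,h}\le H\sqrt{3U_{l,h}}+2LU_{l,h}.\tag{7}$$

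*Proof.* (a) We show $\underline Q_h\le Q^\star_h\le\overline Q_h$ by induction over plans and backward induction over periods. By (5), the new upper candidate is at least $r_h+P_h\overline V_{h+1}\ge Q_h^\star$. The new lower candidate is at most $r_h+P_h\underline V_{h+1}\le Q_h^\star$. Clipping to $[0,H]$ and combining with the earlier bounds preserve both inequalities.

(b) We drop the subscript $l$. By (5) and part (a),
$$\overline Q_h\le r_h+P_h\overline V_{h+1}+4\beta w_h,\qquad\underline Q_h\ge r_h+P_h\underline V_{h+1}-4\beta w_h.$$
The action is greedy for $\overline Q_h$, and $\underline V_h(s_h)\ge\underline Q_h(z_h)$. Unrolling therefore gives $(\overline V_h-V^\pi_h)(s_h)\le4\beta W_h$ and $\Delta_h(s_h)\le8\beta W_h$. Since $\mathbb E_hW_{h+1}\le W_h$, this proves (6).

By (5), the expression defining $v_h$ lies, before clipping, between $P_h\overline V_{h+1}^2-(P_h\underline V_{h+1})^2$ and this quantity plus $8H\beta w_h$. Together with (a), this gives
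$$\mathbb V_hV^\star_{h+1}\le v_h\le\mathbb V_hV^\star_{h+1}+2HP_h\Delta_{h+1}+8H\beta w_h.\tag{8}$$
Because $0\le P_mV^\star_{m+1}(z_m)\le V_m^\star(s_m)\le H$, telescoping yields
$$\begin{aligned}
\mathbb E_h\sum_{m\ge h}\mathbb V_mV^\star_{m+1}(z_m)&\le\mathbb E_h\sum_{m\ge h}\Big(V_m^\star(s_m)^2-\big(P_mV^\star_{m+1}(z_m)\big)^2\Big)\\
&\le2H\,\mathbb E_h\sum_{m\ge h}\Big(V_m^\star(s_m)-P_mV^\star_{m+1}(z_m)\Big)\le2H^2.
\end{aligned}$$
Combining this with (6) and (8),
$$\mathbb E_h\sum_{m\ge h}\sigma_m^2\le3H^2+(16\beta H^2+8\beta H+L)W_h\le3H^2+2LW_h.$$
By Cauchy–Schwarz, $W_h^2\le U_h(3H^2+2LW_h)$, which implies (7). ∎

The next lemma bounds the sum of the retention probabilities. It controls both the size of the dictionary and the error caused by relabelling.

**Lemma 3.** *With probability at least $1-He^{-\iota}$, for every $h$,*
$$\sum_{l=1}^KU_{l,h}\le4J,\qquad\sum_{l=1}^K\mathbf 1_{\mathcal E_l}\,\mathbb E_{l,h}\,q_{l,h}\le\frac{96\beta LJ}{H}.\tag{9}$$

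*Proof.* Apply Lemma 6 of the Appendix to $H^{-1}\sum_{m\ge h}u_{l,m}\in[0,1]$. By Lemma 1, this gives $\sum_lU_{l,h}\le2Hd\iota+2H\iota\le4J$.

The ratio $w_{l,h}/\sigma_{l,h}^2$ is at most $\sqrt{u_{l,h}/H}$ and at most $1/L$. On $\mathcal E_l$, (6) and (7) therefore give
$$\mathbb E_{l,h}\,q_{l,h}\le\frac{8\beta L}{H}\cdot\frac{w_{l,h}}{\sigma_{l,h}^2}\,W_{l,h}\le\frac{8\beta L}{H}\Big(\sqrt{3Hu_{l,h}U_{l,h}}+2U_{l,h}\Big).$$
By Cauchy–Schwarz, the terms in parentheses sum over $l$ to at most $\sqrt{3J\cdot4J}+8J\le12J$. ∎

**Lemma 4.** *With probability at least $1-15He^{-\iota}$, both (9) and $\mathcal E_K$ hold.*

*Proof.* Fix $h$, use the abbreviations of Section V-A, and write $V^\star=V^\star_{h+1}$. For a real sequence $\eta$, put
$$N_l(\eta)=\Big\|\sum_{j\le l}\sigma_j^{-2}\phi_j\eta_j\Big\|_{\Lambda_{l,h}^{-1}}.$$

*Step 1: noise at the optimal value function.* For $i\in\{1,2\}$, let
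$$\eta_j^\star=\mathbf 1_{\mathcal E_j}\Big(g_i(V^\star(s'_j))-P_h(g_i\circ V^\star)(z_{j,h})\Big).$$
Since $g_i$ is 1-Lipschitz, Lemma 2 shows that the conditional variance of $\eta^\star_j$ is at most $\sigma_j^2$. Hence $w_j|\eta^\star_j|/\sigma_j^2$ has conditional second moment at most $u_{j,h}$. It is also bounded by $H/L\le1$. Lemma 7 of the Appendix, with $t=1/\sqrt d$ and $\ell=\iota$, gives
$$N_l(\eta^\star)\le2\sqrt d\,\iota\qquad\text{for all }l.\tag{10}$$
The same argument applies to the reward noise $R_{j,h}-r_h(z_{j,h})$. The three bounds fail with total probability at most $6e^{-\iota}$.

*Step 2: noise from relabelling and thinning.* Fix $i$ and $V_0\in\mathcal N$. On $\mathcal E_j$, let $V_0^j$ be $V_0$ clipped pointwise to $[\underline V_{j,h+1},\overline V_{j,h+1}]$. This function is $\mathcal F_{j,h}$-measurable. Define
$$\psi_j=\mathbf 1_{\mathcal E_j}\Big(\tilde y_j^i(V_0^j)-g_i(V^\star(s'_j))\Big),\qquad\eta_j=\psi_j-\mathbb E_{j,h}\psi_j.$$
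On $\mathcal E_j$, the numbers $y_j$, $V_0^j(s'_j)$ and $V^\star(s'_j)$ lie in one interval of length $\Delta_{j,h+1}(s'_j)$. By (4),
$$\frac{w_j}{\sigma_j^2}|\psi_j|\le\mathbf 1_{\mathcal E_j}\frac HL\,q_j\Big(1+\frac{\xi_j}{p_j}\Big)\le\frac{2H}L.$$
Averaging over the coin gives $\mathbb E(1+\xi_j/p_j)^2=3+1/p_j\le4/p_j$, and $q_j\le p_j$. Centering at most doubles the uniform bound and does not increase the second moment. Thus $x_j=w_j|\eta_j|/\sigma_j^2$ satisfies
$$x_j\le\frac{4H}L,\qquad\mathbb E_{j,h}\,x_j^2\le\frac{4H^2}{L^2}\,\mathbf 1_{\mathcal E_j}\mathbb E_{j,h}\,q_j.$$
Apply Lemma 7 with $t=3J\sqrt d\le L/(4H)$ and $\ell=3Jd\iota$. A union bound over $i$ and $\mathcal N$ costs probability at most $8e^{-\iota}$. Outside this exceptional event, whenever (9) holds,
$$N_l(\eta)\le3J\sqrt d\cdot\frac{384\beta HJ}{L}+\sqrt d\,\iota\le2\sqrt d\,\iota\qquad\text{for all }l,\ i,\ V_0.\tag{11}$$

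*Step 3: induction.* With probability at least $1-15He^{-\iota}$, (9)–(11) hold for every $h$. Work on this event. Suppose that $\mathcal E_{l-1}$ holds, that a plan is made in episode $l$, and that it is accurate at all periods after $h$. We show that it is accurate at $h$.

Let $V$ be $\overline V_{l,h+1}$ or $\underline V_{l,h+1}$. By Lemma 2(a) and the monotonicity of the updates,
$$\underline V_{j,h+1}\le V\le\overline V_{j,h+1}\qquad\text{for all }j<l.$$
Choose $V_0\in\mathcal N$ within $1/(2K^2)$ of $V$. Clipping leaves $V$ unchanged, so every $V_0^j$ with $j<l$ is also within $1/(2K^2)$ of $V$. The surrogate label of a predictable function is unbiased, and hence
$$\eta_j^\star+\eta_j=\tilde y_j^i(V_0^j)-P_h(g_i\circ V_0^j)(z_{j,h}).$$
Let $\theta$ satisfy (1) for $F=P_h(g_i\circ V)$. Since $p_j\ge1/K$, for $j<l$ we have
$$\tilde y_j^i(V)=\phi_j^T\theta+\eta_j^\star+\eta_j+e_j,\qquad|e_j|\le\sqrt{d/K}+\frac{K+1}{2K^2}\le2\sqrt{d/K}.$$

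Write $\Lambda=\Lambda_{l-1,h}$. Three deterministic errors remain.

- Because $\sum_{j<l}\sigma_j^{-2}\phi_j\phi_j^T\preceq\Lambda$, we have $N_{l-1}(e)\le(\sum_{j<l}e_j^2/\sigma_j^2)^{1/2}\le2\sqrt d$.
- The regularization contributes $\|H^{-2}\theta\|_{\Lambda^{-1}}\le\sqrt d$.
- Because $\Lambda\preceq2KI$, the error in (1) at $z$ is at most $\sqrt{2d}\,\|\phi(z)\|_{\Lambda^{-1}}$.

Substituting in (2) and using (10) and (11),
$$|\hat P_h^iV(z)-P_h(g_i\circ V)(z)|\le\big(4\iota+3+\sqrt2\big)\sqrt d\,\|\phi(z)\|_{\Lambda^{-1}}\le\beta w_{l,h}(z).$$
The bound for $\hat r_h$ follows in the same way, without the term $\eta$. This completes the induction. ∎

**Theorem 1 (Regret and memory of Thin-LSVI).** *Under the assumption of Section IV-A, with probability at least $1-\delta$,*
$$\mathcal R(K)\le70\,d\sqrt{H^3K\iota^3}+O(d^4H^4\iota^4),\qquad\sum_{h=1}^H|\mathcal D_h|=O(d^4H^4\iota^4),$$
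*where the implied constants are absolute. Outside the dictionaries, the algorithm stores $O(d^2H^2\iota)$ numbers.*

*Proof.* Work on the event of Lemma 4. By (6), (7), (9) and Cauchy–Schwarz,
$$\mathcal R(K)\le4\beta\sum_{l=1}^K\Big(H\sqrt{3U_{l,1}}+2LU_{l,1}\Big)\le14\beta H\sqrt{KJ}+32\beta LJ.$$
Here $14\beta H\sqrt{KJ}=70d\sqrt{H^3K\iota^3}$ and $\beta LJ=30000\,d^4H^4\iota^4$.

Next apply Lemma 6 to the coins of period $h$. Outside a further event of probability $e^{-\iota}$,
$$|\mathcal D_h|\le2\sum_l\mathbb E_{l,h}\,p_{l,h}+\iota\le2+\frac{192\beta LJ}H+\iota.$$
Summing over $h$ gives the dictionary bound. The total failure probability is at most $16He^{-\iota}\le\delta$.

Finally, each period needs $O(d^2)$ numbers for its matrices and sums, and $O(Jd)$ numbers for the representation in the proof of Lemma 1(b). ∎

### B. Interpretation of the Bound

The leading term matches the $\Omega(d\sqrt{H^3K})$ lower bound [3], [19] up to logarithmic factors. That lower bound holds for learners with unlimited memory. The leading term dominates once $K=\tilde\Omega(d^6H^5)$, and the lower-order term is smaller than that of LSVI-UCB++.

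| Algorithm | Leading regret in $d$ and $K$ | Memory as a function of $K$ |
|---|---|---|
| LSVI-UCB [2] | $d^{3/2}\sqrt K$ | linear |
| LSVI-UCB++ [4], VOQL [5] | $d\sqrt K$ | linear |
| Policy replay [6] (i.i.d. initial states) | $d^{3/2}\sqrt K$ | polylogarithmic |
| Thin-LSVI (adversarial initial states) | $d\sqrt K$ | polylogarithmic |

The memory bound becomes deterministic if insertions stop when it is reached. This changes the run only on the failure event.

A period takes $O(|\mathcal A|Jd+d^3)$ operations, counting an eigendecomposition as $O(d^3)$. Each of the at most $J$ plans takes $O(|\mathcal A|Jd\sum_h|\mathcal D_h|+Hd^3)$ operations. So even the slowest episode takes time polynomial in $d$, $H$, $|\mathcal A|$ and $\ln(K/\delta)$.

## VII. ANALYSIS OF THIN-LSVI UNDER NYSTRÖM APPROXIMATION

We now turn to kernel MDPs. Let $\varphi(z)=k(z,\cdot)$. For a finite set of landmark points, let $\Pi$ be the orthogonal projection onto the span of their images under $\varphi$. The Nyström feature $\tilde\phi(z)$ lists the coordinates of $\Pi\varphi(z)$ in an orthonormal basis of this span. It is computed from the kernel values between $z$ and the landmarks.

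We use the following consequence of [24, Theorem 3]. Let $G$ be the kernel matrix of a finite set of points, and let $D=\mathrm{tr}\,G(G+I)^{-1}$. Then ridge leverage score sampling finds $O(1+D\ln(2+D))$ landmarks among these points whose Nyström matrix $\tilde G$ satisfies $G-\tilde G\preceq I$.

**Lemma 5.** *For every $n$ there are $O(1+\gamma_n\ln(2+\gamma_n))$ landmarks such that $\|(I-\Pi)\varphi(z)\|^2\le12\gamma_n/n$ for all $z\in\mathcal Z$.*

*Proof.* Let $C_t=\sum_{j\le t}\varphi(z_j)\otimes\varphi(z_j)$ and $\varsigma_t^2(z)=\langle\varphi(z),(I+C_t)^{-1}\varphi(z)\rangle$. Choose each $z_t$ so that $\varsigma_{t-1}^2(z_t)\ge\frac12\sup_z\varsigma^2_{t-1}(z)$. The variances are at most 1 and decrease in $t$, so
$$\sup_z\varsigma_n^2(z)\le\frac2n\sum_{t\le n}\log_2\big(1+\varsigma^2_{t-1}(z_t)\big)\le\frac{6\gamma_n}n.$$
Apply the cited result to $z_1,\dots,z_n$, for which $D\le2\gamma_n$. Its conclusion is equivalent to $(I-\Pi)C_n(I-\Pi)\preceq I$. For $x=(I-\Pi)\varphi(z)$, Cauchy–Schwarz then gives
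$$\|x\|^2=\langle x,\varphi(z)\rangle\le\|x\|_{I+C_n}\,\varsigma_n(z)\le\sqrt2\,\|x\|\,\varsigma_n(z).$$
Hence $\|x\|^2\le2\varsigma_n^2(z)\le12\gamma_n/n$. ∎

The landmarks depend only on $k$ and $n$. We treat them as precomputed and do not count the cost of finding them.

**Theorem 2 (Regret and memory under Nyström approximation).** *Under the assumption of Section IV-B, let $n=\lceil B^2H^2K\rceil$ and $\Gamma=B^2+\gamma_n$. With Nyström features, Thin-LSVI has, with probability at least $1-\delta$, regret $\tilde O(\Gamma\sqrt{H^3K}+\Gamma^4H^4)$, and it stores $\tilde O(\Gamma^4H^4)$ transitions.*

*Proof.* Take the landmarks of Lemma 5 and set $\phi(z)=(1,\tilde\phi(z))/\sqrt2$. Pad with zeros so that $d\ge\max\{2B^2,24\gamma_n\}$. Then $d=\tilde O(\Gamma)$ and $1/\sqrt2\le\|\phi(z)\|\le1$.

If $F$ has RKHS norm at most $BH$, then $\Pi F=\phi^T\theta$ for some $\theta$ with $\|\theta\|\le\sqrt2BH\le H\sqrt d$. Moreover,
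$$|F(z)-\phi(z)^T\theta|\le BH\sqrt{12\gamma_n/n}\le\sqrt{d/(2K)}\le\|\phi(z)\|\sqrt{d/K}.$$
So (1) holds, and Theorem 1 applies. ∎

For the squared exponential kernel on a compact subset of $\mathbb R^m$, we have $\gamma_n=O(\ln^{m+1}n)$ [25]. For fixed $m$ and $B$, the regret is then $\tilde O(\sqrt{H^3K}+H^4)$ with $\tilde O(H^4)$ stored transitions. For the Matérn kernel with smoothness $\nu$, we have $\gamma_n=\tilde O(n^{m/(2\nu+m)})$ [26]. Both bounds are then sublinear in $K$ when $\nu>3m/2$, though we do not claim that they are optimal.

## VIII. CONCLUSIONS

Minimax regret in linear MDPs does not require storing the history. Running sums with outdated labels, corrected by a polylogarithmic number of sampled transitions, give confidence widths of the optimal order. The method never needs to revisit an earlier state distribution, which is why it tolerates adversarial initial states.

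The best dependence of the memory on $d$ and $H$ remains open. Our polynomial is larger than that of policy replay [6], and our constants are not practical. For kernels with slowly decaying spectra, the fourth power of the information gain is the main loss.

## APPENDIX

Fix a period $h$. Write $\mathcal F_l=\mathcal F_{l,h}$ and $\mathbb E_l=\mathbb E_{l,h}$, and let $\mathcal F_{K+1}$ be the complete history.

### A. A Scalar Inequality

**Lemma 6.** *Let $Z_l\in[0,1]$ be $\mathcal F_{l+1}$-measurable. Each of the following holds with probability at least $1-e^{-\iota}$:*
$$\sum_{l\le K}\mathbb E_lZ_l\le2\sum_{l\le K}Z_l+2\iota,\qquad\sum_{l\le K}Z_l\le2\sum_{l\le K}\mathbb E_lZ_l+\iota.$$

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. So $\exp\sum_l(\frac12\mathbb E_lZ_l-Z_l)$ and $\exp\sum_l(Z_l-2\mathbb E_lZ_l)$ have mean at most 1. Apply Markov's inequality. ∎

### B. A Self-Normalized Bernstein Inequality

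Inequalities of the next type appear in [3], [20]. We derive the form we need by the hyperbolic cosine argument of Pinelis [27].

**Lemma 7.** *Let $\eta_l$ be $\mathcal F_{l+1}$-measurable with $\mathbb E_l\eta_l=0$. Suppose that $x_l=w_{l,h}|\eta_l|/\sigma_{l,h}^2\le1/t$ for a constant $t>0$. Then, for any $\ell>0$, with probability at least $1-2e^{-\ell}$,*
$$N_l(\eta)\le t\sum_{j\le l}\mathbb E_jx_j^2+\frac\ell t\qquad\text{for all }l\le K.$$

*Proof.* The Hessian of $y\mapsto\cosh\|y\|$ has eigenvalues $\cosh\|y\|$ and $\sinh\|y\|/\|y\|$, so its norm is at most $\cosh\|y\|$. Also, $\cosh\|y+aX\|\le e^{a\|X\|}\cosh\|y\|$ for $a\ge0$. For a centered random vector $X$ with $\|X\|\le1$, Taylor's formula therefore gives
$$\mathbb E\cosh\|y+X\|\le\cosh\|y\|\;\mathbb E\big(e^{\|X\|}-\|X\|\big)\le\cosh\|y\|\;e^{\mathbb E\|X\|^2}.\tag{12}$$

Let $Y_l=t\Lambda_{l,h}^{-1/2}\sum_{j\le l}\sigma_j^{-2}\phi_j\eta_j$, so that $\|Y_l\|=tN_l(\eta)$. Then
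$$Y_l=\Lambda_{l,h}^{-1/2}\Lambda_{l-1,h}^{1/2}Y_{l-1}+X_l,\qquad X_l=t\sigma_l^{-2}\eta_l\,\Lambda_{l,h}^{-1/2}\phi_l.$$
The matrix $\Lambda_{l,h}$ is $\mathcal F_l$-measurable. Hence the first term is $\mathcal F_l$-measurable, and its norm is at most $\|Y_{l-1}\|$. The second term is conditionally centered, and $\|X_l\|\le tx_l\le1$ by Lemma 1(a).

By (12), the process $\cosh\|Y_l\|\cdot\exp\big(-t^2\sum_{j\le l}\mathbb E_jx_j^2\big)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, it stays below $e^\ell/2$ with probability at least $1-2e^{-\ell}$. The claim follows from $\cosh a\ge e^a/2$. ∎
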